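\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\hGA}{\mathbf{\Gamma}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\reach}{\mathfrak{reach}}

\title{\Large\bf Reachable Sets for Toy Models of Controlled\\
Markovian Quantum Systems: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirr, vom Ende and Schulte-Herbr\"uggen studied probability vectors
that evolve by permutations and by thermal relaxation along a spin
ladder. We give short, self-contained proofs of their main results:
\begin{itemize}
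\item[(i)] at temperature zero, every state is approximately reachable
from every state, even if only one of several qudits is damped;
\item[(ii)] at positive temperature and for equidistant energy levels,
the Gibbs vector majorises every state reachable from it.
\end{itemize}
For (i), once the difference between state and target is sorted,
dissipation strictly reduces their distance. For (ii), thermalising
two levels of a permuted Gibbs vector can only bring their populations
closer together.
\end{abstract}

\section{INTRODUCTION}

Unitary control preserves the spectrum of a density matrix, so the
spectra that can be prepared depend on the available dissipation.
Consider the bilinear control system
\begin{equation}\label{eq:quantum}
\dot\rho=-\mathrm i\Big[H_0+\sum\nolimits_j u_j(t)H_j,\rho\Big]
-\gamma(t)\hGA(\rho),
\end{equation}
where $\gamma(t)\in\{0,1\}$ switches the coupling $\hGA$ to a heat
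bath. Dirr, vom Ende and Schulte-Herbr\"uggen \cite{DES} extracted a
\emph{toy model} from \eqref{eq:quantum} by keeping only the diagonal
states and, among the unitaries, only the permutations. They proved
two controllability theorems at temperature zero, and a majorisation
bound at positive temperature for equidistant energy levels.

We reprove all three theorems. The first two follow together from the
sign of one derivative, and the third from a comparison of two ratios.
No result of \cite{DES} or of the later literature is used in the
proofs.

\section{The Toy Model}

The state space is the simplex
\[
\Delta^{N-1}=\Big\{x\in\mathbb R^N \,\Big|\,
x_j\ge0,\ \sum\nolimits_j x_j=1\Big\}.
\]
The state follows $\dot x=-Bx$, where $B$ is the action of $\hGA$ on
diagonal matrices: $\hGA(\diag x)=\diag(Bx)$. At finitely many freely
chosen times the controller permutes the entries of $x$. Thus the
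reachable set of a toy model $\Lambda$ is
\[
\reach_\Lambda(x_0)=\mathcal S x_0,
\]
where $\mathcal S$ is the semigroup generated by the permutation
matrices $\pi$ and the maps $e^{-tB}$, $t\ge0$.

The dissipators have the Lindblad form
\begin{equation}\label{eq:gksl}
\hGA(\rho)=\sum_k\Big(\tfrac12\big(V_k^\dagger V_k\rho
+\rho V_k^\dagger V_k\big)-V_k\rho V_k^\dagger\Big),
\end{equation}
with terms $V_k$ built from the $n$-level ladder operator
\[
\sigma_+=\sum\nolimits_{j=1}^{n-1}\sqrt{j(n-j)}\;e_je_{j+1}^T.
\]
We write $x\prec y$ ($y$ \emph{majorises} $x$) for
$x,y\in\Delta^{N-1}$ if, for every $k$, any $k$ entries of $x$ sum to
at most the sum of the $k$ largest entries of $y$.

\section{Main Results}

The following three theorems are those of \cite{DES}, with the same
numbering. At temperature zero, let $\Lambda_0$ be the toy model given
by the single term $\sigma_+$ in \eqref{eq:gksl}.

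\begin{thm}\label{thm:global}
For all $n\in\mathbb N$ and $x_0\in\Delta^{n-1}$,
\[
\overline{\reach_{\Lambda_0}(x_0)}=\Delta^{n-1}.
\]
\end{thm}

For $m$ qudits of which only the last is damped, let
$\Lambda_{0,\mathrm{loc}}$ be given by the single term
$I_{n^{m-1}}\otimes\sigma_+$.

\begin{thm}\label{thm:local}
For all $m,n\in\mathbb N$ and $x_0\in\Delta^{n^m-1}$,
\[
\overline{\reach_{\Lambda_{0,\mathrm{loc}}}(x_0)}=\Delta^{n^m-1}.
\]
\end{thm}

At positive temperature, equidistant energy levels give a Gibbs vector
$d$ with constant ratio $\alpha=d_{j+1}/d_j$. The corresponding model
$\Lambda_d$ is given by the two terms
\[
\sigma_+^d=\sqrt{\tfrac1{1+\alpha}}\;\sigma_+,\qquad
\sigma_-^d=\sqrt{\tfrac\alpha{1+\alpha}}\;\sigma_+^T.
\]

\begin{thm}\label{thm:gibbs}
Let $n\in\mathbb N$, and let $d\in\Delta^{n-1}$ have positive entries
and constant ratio $d_{j+1}/d_j$. Then
\[
\reach_{\Lambda_d}(d)\subseteq\{x\in\Delta^{n-1}\mid x\prec d\}.
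\]
\end{thm}

The constant ratio is part of the precise statement in
\cite[Sec.~VI-B]{DES}, and it cannot be dropped \cite[Ex.~3]{DES}.

\medskip
Theorems \ref{thm:global} and \ref{thm:local} extend the qubit results
of \cite{BWS}. The proofs in \cite{DES} first cool to the ground state
$e_1$ and then steer from $e_1$ to the target; see also \cite{vE}. They
use the long-time limit of $e^{-tB}$, a backward induction over the
faces of the simplex, a synchronisation of control sequences on
different blocks, and $m$ rounds of cooling with an error estimate.
Coolability and controllability for general dissipators under fast
unitary control are treated in \cite{MEDS}. For qubits, an algorithmic
proof is given in \cite{CGJ}; see also \cite[Sec.~3.1]{CGJ2}.

Our proof needs none of those four steps. It looks at the point of the
closed reachable set that is nearest to the target. This device is
classical in control theory under the name of proximal aiming
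\cite[Ch.~4]{CLSW}, and Cai, Govindarajan and Junge \cite{CGJ} state
strict decrease of the Hilbert--Schmidt distance as a general
reachability criterion for Lindbladians. Our contribution is the
observation that, at temperature zero, \emph{sorting the error} always
produces such a decrease.

The proof of Theorem \ref{thm:gibbs} in \cite{DES} checks a tangency
condition at the vertices $\pi d$ of the majorisation polytope. It does
so by splitting each partial sum over the connected components of a
permuted index set. The extensions in \cite{SED,EMDS} also rest on
tangency at the vertices. We keep the reduction to vertices and combine
it with two standard notions, two-level thermalisations (see
\cite{LK}) and the pairwise transfers, or $T$-transforms, of
majorisation theory \cite{MOA}. The point is that at a vertex each such
thermalisation \emph{is} such a transfer, which makes the partial-sum
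computation unnecessary.

\section{From Dissipators to Toy Models}

For $n=1$ the simplex is a point, so assume $n\ge2$. Put $N=n^m$ and
divide the positions $1,\dots,N$ into consecutive \emph{blocks} of
length $n$. Then
\[
V:=I_{n^{m-1}}\otimes\sigma_+
=\sum\nolimits_{j=1}^{N-1}\sqrt{c_j}\;e_je_{j+1}^T,
\]
where $c_j=r(n-r)$ and $r$ is the remainder of $j$ modulo $n$. Hence
$c_j>0$ if $j$ and $j+1$ lie in the same block, and $c_j=0$ otherwise.

Since $V^\dagger V=\sum_jc_je_{j+1}e_{j+1}^T$ and
$V\diag(x)V^\dagger=\sum_jc_jx_{j+1}e_je_j^T$, the term $V$ in
\eqref{eq:gksl} contributes $\sum_jc_jx_{j+1}(e_j-e_{j+1})$ to $-Bx$.
Likewise $V^T$ contributes $\sum_jc_jx_j(e_{j+1}-e_j)$. All three
models therefore have the form
\begin{equation}\label{eq:B}
-Bx=\sum_{j=1}^{N-1}c_j\,
\frac{x_{j+1}-\alpha x_j}{1+\alpha}\,(e_j-e_{j+1}),
\end{equation}
with $\alpha=0$ for $\Lambda_0$ and $\Lambda_{0,\mathrm{loc}}$, and
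with $m=1$ for $\Lambda_0$ and $\Lambda_d$.

Let $M_j$ be the linear map that thermalises levels $j$ and $j+1$,
\[
(x_j,x_{j+1})\longmapsto\frac{x_j+x_{j+1}}{1+\alpha}\,(1,\alpha),
\]
and fixes the other entries. Then \eqref{eq:B} reads
$-B=\sum_jc_j(M_j-I)$.

\begin{lemma}\label{lem}
A closed convex set that is mapped into itself by every $M_j$ is mapped
into itself by $e^{-tB}$ for all $t\ge0$. In particular, this holds for
$\Delta^{N-1}$.
\end{lemma}

\begin{proof}
For large $k$ the matrix $I-tB/k$ is a convex combination of $I$ and
the $M_j$, so it preserves the set. So does
$e^{-tB}=\lim_{k\to\infty}(I-tB/k)^k$.
\end{proof}

\section{Proof of Main Results}

\subsection{Reachability at Temperature Zero}

Theorem \ref{thm:global} is the case $m=1$ of Theorem \ref{thm:local}.

\begin{proof}[Proof of Theorems \ref{thm:global} and \ref{thm:local}]
The set $R=\overline{\mathcal Sx_0}$ is a nonempty compact subset of
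$\Delta^{N-1}$. By continuity, every element of $\mathcal S$ maps $R$
into itself. In particular, $\pi R=R$ for all permutations $\pi$.

Suppose that some $y\in\Delta^{N-1}$ is not in $R$. Let $x\in R$ be
nearest to $y$ in the Euclidean norm. The error $w=x-y$ is nonzero and
its entries sum to zero, so it has entries of both signs.

Since $\pi R=R$, the point $\pi x$ is a point of $R$ nearest to
$\pi y$. Replacing $(x,y)$ by $(\pi x,\pi y)$, we may thus order the
entries of $w$ as we like. Move a negative and a positive entry into
the first block, and then sort every block increasingly. Now
\[
w_1<0<w_n,\qquad w_j\le w_{j+1}\ \text{ whenever }c_j>0.
\]
By \eqref{eq:B} with $\alpha=0$,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\|e^{-tB}x-y\|^2
=\sum_{j=1}^{N-1}c_jx_{j+1}(w_j-w_{j+1}).
\]
No term of this sum is positive. Choose $k<n$ with
$w_k\le0<w_{k+1}$. Then $c_k>0$ and $x_{k+1}=y_{k+1}+w_{k+1}>0$, so the
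$k$-th term is negative. For small $t>0$, the point $e^{-tB}x\in R$ is
therefore closer to $y$ than $x$ is, a contradiction.
\end{proof}

\begin{remark}
The proof works unchanged for any number of blocks of length $n\ge2$
and any positive rates within the blocks. It does not construct a
control sequence. The construction in \cite{DES} also gives exact
reachability from the particular state $e_1$ \cite[Rem.~1]{DES}. That
intermediate step is not part of the theorems, and we neither use nor
reprove it.
\end{remark}

\subsection{Reachability at Positive Temperature}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
Let $P$ be the convex hull of the permutations of $d$. The linear
inequalities that define $x\prec d$ hold at each $\pi d$, hence on $P$.
As $P$ contains $d$ and is invariant under permutations, it suffices by
Lemma \ref{lem} and linearity to show that $M_jx\in P$ for every $j$
and every $x=\pi d$.

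Put $q=\max\{\alpha,1/\alpha\}\ge1$. The entries $x_j$ and $x_{j+1}$
come from different positions of the geometric progression $d$, so the
ratio of the larger to the smaller is at least $q$. The map $M_j$ keeps
their sum and makes this ratio exactly $q$. The two new entries
therefore lie between the two old ones. Hence $M_jx$ lies on the
segment from $x$ to the vector obtained by swapping $x_j$ and
$x_{j+1}$. Both endpoints are permutations of $d$, so $M_jx\in P$.
\end{proof}

\begin{remark}
Keep the model $\Lambda_d$ of Theorem \ref{thm:gibbs}, and let
$z\in\Delta^{n-1}$ have positive entries with $z_j\ge qz_{j+1}$ for all
$j$. The same proof shows that no trajectory leaves
$\conv\{\pi z\mid\pi\text{ a permutation}\}$. Bounds of this form, for
initial states other than $d$, were obtained in \cite{SED,EMDS}.
\end{remark}

\section{CONCLUSIONS}

The three theorems of \cite{DES} follow from the nearest-neighbour form
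\eqref{eq:B} of the generator. At temperature zero, population flows in
one direction only, and a permutation can align this flow with the
error. A level with excess population is never empty, so the flow
cannot stall before the target is reached. This covers global and local
noise at once. At positive temperature with equidistant levels, any two
entries of the Gibbs vector are already at least as unequal as a
two-level thermalisation would make them, which gives the majorisation
bound.

\end{document}
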